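\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{center}
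{\bf\large On the Lyapunov spectrum of products of singular Wishart matrices\\ in high dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study what happens when a Gaussian vector is multiplied by a long sequence of independent Wishart matrices with a common, possibly singular, covariance matrix. Although the factors are not rotationally invariant, all Lyapunov exponents of their product can be written down exactly. The main result is the limit of this spectrum when the rank of the covariance matrix grows in proportion to the degrees of freedom. For an arbitrary population spectrum bounded away from zero and infinity, the limit is given by two real equations for one complex number. It also describes the singular values of the product when the number of factors tends to infinity at any rate. In addition, we obtain a criterion for gaps in the limiting spectrum and an approximation of the largest exponent which is uniform over all covariance matrices.
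\end{abstract}

\noindent AMS Classification: 60B20, 37H15, 62H10, 62E20

\section{Introduction}

Products of a sample covariance matrix and an independent vector occur in many statistical procedures. Under normality, one is led to $\bA\bz$, where $\bA\sim\mathcal W_k(n,\bSigma)$ is a Wishart matrix and $\bz$ is a Gaussian vector. Bodnar, Mazur, Muhinyuza and Parolya \cite{BMMP}, extending \cite{BMO}, found a stochastic representation of this product for $\bSigma$ of rank $r<k$ and deduced its asymptotic normality as $r/n\to c$. Their representation describes one step of a Markov chain, and so it is natural to repeat the multiplication. Let $\bA_1,\bA_2,\ldots$ be independent copies of $\bA$ and put
\[
\bPi_N=\bA_N\cdots\bA_1 .
\]
How fast does $\bPi_N\bz$ grow, and how does the whole spectrum of $\bPi_N$ depend on $\bSigma$? The same product is computed by the power method when every step uses a fresh batch of $n$ observations \cite{MCJ,HP}. Its growth rates are the Lyapunov exponents $\gamma_q=\lim_N N^{-1}\log s_q(\bPi_N)$, where $s_1\ge s_2\ge\ldots$ denote singular values.

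Lyapunov exponents exist under weak conditions \cite{FK}, but Furstenberg's formula for them \cite{Fu} involves a stationary measure which is rarely known. Exact results in general dimension mostly rely on the observation of Cohen and Newman \cite{CN} that this measure is uniform when the factors are rotationally invariant. In this way Newman \cite{Ne} treated matrices $\bG$ with independent standard normal entries and found the triangle law. Forrester \cite{Fo} obtained all exponents for complex factors $\bSigma^{1/2}\bG$, Kargin \cite{Ka14} the largest one in the real case, and Forrester and Zhang \cite{FZ} considered further isotropic ensembles. Non-uniform stationary measures have been found mainly for special $2\times2$ matrices (see, e.g., \cite{CL,MTW}). In high dimension, the spectrum of invariant or free products is given by the $S$-transform of one factor \cite{Ka08,Tu,GS}. Hanin and Paouris \cite{HaP} proved the triangle law when the dimension and the number of factors grow at arbitrary relative rates.

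These results do not cover $\bPi_N$ unless the non-zero eigenvalues of $\bSigma$ are equal. A Wishart matrix contains $\bSigma^{1/2}$ on both sides, so it has no one-sided invariance. The factors are not asymptotically free either, because they share the mean $n\bSigma$. (The ``product Wishart'' ensembles of random matrix theory are Gram matrices of products of Gaussian matrices, which is a different model.) To our knowledge, the exponents of $\bPi_N$ have not been determined before.

We find them for every $n$ and $\bSigma$, and we compute their limit. Suppose that $r/n\to c$, that $q/n\to\alpha$, and that the squared non-zero eigenvalues of $\bSigma$ have the limiting distribution $\nu$. Then, for almost every $\alpha\in(0,\min\{1,c\})$,
\[
\frac{e^{\gamma_q}}{n}\longrightarrow\frac{1-\alpha}{\operatorname{Re}(\omega^{-1/2})},
\]
where $\omega$ is the unique point of the open upper half-plane such that
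\begin{equation}\label{eq:main}
c\int\frac{b}{|\omega-b|}\,\nu(db)=1,\qquad
c\int\frac{|\omega|}{|\omega-b|}\,\nu(db)=1+c-2\alpha .
\end{equation}
The exceptional values of $\alpha$ are described as well. The main difficulty is a spherical integral whose rank and exponent are both proportional to the dimension. Its rank-one version is studied in \cite{MP}, whereas general results on spherical integrals of large rank, such as \cite{GZ}, take the form of variational problems over paths of measures.

Section 2 collects the auxiliary results, including the evaluation of this integral. The exact and the asymptotic formulas are proved in Section 3 and illustrated in Section 4. Section 5 is a summary.

\section{Preliminary results}

Write $\bSigma=\bR\bL\bR^T$, where $\bR:k\times r$ has orthonormal columns and $\bL=\diag(\lambda_1,\ldots,\lambda_r)$ contains the non-zero eigenvalues, $1\le r\le k$. Put $b_i=\lambda_i^2$ and $\bB=\bL^2$. No relation between $n$ and $r$ is assumed, and always $1\le q\le\min\{n,r\}$.

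A \emph{frame} is an $r\times q$ matrix with orthonormal columns. The symbol $d\bT$ stands for the uniform probability measure on the $q$-dimensional subspaces of $\mathbb R^r$, each represented by a frame $\bT$. For $\bY:r\times q$ let $v(\bY)=\det(\bY^T\bY)^{1/2}$. Finally, $\ell_j=\E\log\chi^2_j=\log2+\psi(j/2)$, with $\psi$ the digamma function, so that $\log j-2/j\le\ell_j\le\log j$. Recall that the determinant of a $\mathcal W_q(n,\bI_q)$ matrix is a product of independent $\chi^2$ variables with $n,\ldots,n-q+1$ degrees of freedom \cite[Theorem 3.2.15]{Mu82}.

The first proposition consists of classical facts. Formula \eqref{eq:rep} is the $q$-column form of the conditional representation used in \cite{BMMP}, and the density is that of a matrix $t$-distribution in other coordinates.

\begin{proposition}\label{p1}
Let $\bW\sim\mathcal W_r(n,\bI_r)$ and let the frame $\bU$ be completed to an orthogonal matrix $(\bU,\bU_\perp)$. Then
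\begin{equation}\label{eq:rep}
\bW\bU=\bU\bS+\bU_\perp\bG\bS^{1/2},\qquad v(\bW\bU)^2=\det\bS\,\det(\bS+\bG^T\bG),
\end{equation}
where $\bS\sim\mathcal W_q(n,\bI_q)$ and the standard Gaussian matrix $\bG:(r-q)\times q$ are independent. The column space of $\bW\bU$ has the distribution $C_{n,r,q}|\det(\bU^T\bT)|^{n-q}\,d\bT$.
\end{proposition}

\begin{proof}
Let $\bW=\mathbf{XX}^T$ with $\mathbf X:r\times n$ standard Gaussian. The matrices $\mathbf H=\mathbf X^T\bU$ and $\bU_\perp^T\mathbf X$ are independent, so \eqref{eq:rep} holds with $\bS=\mathbf H^T\mathbf H$ and $\bG=\bU_\perp^T\mathbf X\mathbf H\bS^{-1/2}$.

The column space of $\bW\bU$ is that of $\bU+\bU_\perp\bY$, where $\bY=\bG\bS^{-1/2}$ has a density proportional to
\[
\int_{\bS>0}(\det\bS)^{(n+r-2q-1)/2}e^{-\tr(\bS(\bI_q+\bY^T\bY))/2}\,d\bS
\ \propto\ \det(\bI_q+\bY^T\bY)^{-(n+r-q)/2}.
\]
For $n=q$ this space is the column space of $\mathbf X$, which is uniform. Hence for general $n$ its density with respect to $d\bT$ is proportional to $\det(\bI_q+\bY^T\bY)^{-(n-q)/2}=|\det(\bU^T\bT)|^{n-q}$.
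\end{proof}

The next bound will control products with finitely many factors. Estimates of this type for uniform subspaces are used for the same purpose in \cite{HaP}.

\begin{proposition}\label{p2}
Let $\bU,\bV$ be fixed frames and let the frame $\bT$ span the column space of $\bW\bU$. Then $\E[-\log|\det(\bV^T\bT)|]\le C_0(n+r)$ with an absolute constant $C_0$.
\end{proposition}

\begin{proof}
After multiplying $\bU$ and $\bV$ on the right by orthogonal matrices, we may assume that $\bV^T\bU=\diag(c_i)$ with $c_i\in[0,1]$. Let $d_i=(1-c_i^2)^{1/2}$. By \eqref{eq:rep},
\[
|\det(\bV^T\bT)|=\frac{|\det\mathbf Z|}{\det(\bS+\bG^T\bG)^{1/2}},\qquad
\mathbf Z\stackrel{d}{=}\diag(c_i)\bS^{1/2}+\diag(d_i)\bG',
\]
where $\bG':q\times q$ is standard Gaussian and independent of $\bS$.

For $g\sim\mathcal N(0,1)$ and real $x,y$ we have $\E\log|x+yg|\ge\E\log|yg|$ by symmetry and unimodality. Also $\E\log|x+yg|\ge\log|x|-C$, because $\E\log|1+yg|$ is continuous in $y$ and tends to infinity with $|y|$. Given $\bS$ and the other rows of $\bG'$, the determinant is an affine function of the $i$th row of $\bG'$. We can therefore replace the rows of $\mathbf Z$ one at a time, taking the $i$th row of $\bS^{1/2}$ if $c_i\ge d_i$ and that of $\bG'$ otherwise. Each replacement raises the expected logarithm of the absolute determinant by at most $C+\frac12\log2$.

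The final matrix has, say, $j$ rows of $\bS^{1/2}$, whose Gram matrix is $\mathcal W_j(n,\bI_j)$, and $q-j$ independent Gaussian rows. Its squared determinant is a product of $\chi^2$ variables with $n,\ldots,n-j+1,q-j,\ldots,1$ degrees of freedom. Since $n\ge q$,
\[
\E\log|\det\mathbf Z|\ge\frac12\sum_{i=1}^q\ell_i-C'q\ge\frac q2\log q-C''q .
\]
It remains to use $\E\log\det(\bS+\bG^T\bG)\le q\log(n+r)$ and $q\log((n+r)/q)\le n+r$.
\end{proof}

For $m\ge0$ define
\[
\Phi(m;\bB)=\int\det(\bT^T\bB\bT)^{m/2}\,d\bT,\qquad
\pi_m(d\bT)=\frac{v(\bL\bT)^m}{\Phi(m;\bB)}\,d\bT ,
\]
and let $\E_m$ and $\Var_m$ refer to $\pi_m$. By H\"older's inequality, $\log\Phi$ is convex in $m$. It is also convex in $(\log b_1,\ldots,\log b_r)$, because by the Cauchy--Binet formula $\det(\bT^T\bB\bT)$ is a polynomial in the $b_i$ with non-negative coefficients.

Let $\mathbf P=\bL\bT(\bT^T\bB\bT)^{-1}\bT^T\bL$ and $p_i=\E_mP_{ii}$. Since $\mathbf P$ is an orthogonal projection of rank $q$, we have $0\le p_i\le1$ and $\sum_ip_i=q$. Identity \eqref{eq:loop} below is a form of Muirhead's differential equations \cite{Mu70} for the function ${}_2F_1$ of a matrix argument. We derive it directly.

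\begin{proposition}\label{p3}
It holds that
\begin{equation}\label{eq:der}
b_i\frac{\partial\log\Phi}{\partial b_i}=\frac m2p_i,\qquad
b_i\frac{\partial p_i}{\partial b_i}=\frac m2\Var_m(P_{ii})+\E_m[P_{ii}(1-P_{ii})].
\end{equation}
If $b_j\ne b_i$ for all $j\ne i$, then
\begin{equation}\label{eq:loop}
\sum_{j\ne i}\frac{b_j(p_i-p_j)}{b_i-b_j}=(m-2)\E_m[P_{ii}(1-P_{ii})]+q(1-p_i).
\end{equation}
\end{proposition}

\begin{proof}
Formulas \eqref{eq:der} follow from $b_i\partial_{b_i}\log\det(\bT^T\bB\bT)=P_{ii}$ and $b_i\partial_{b_i}P_{ii}=P_{ii}-P_{ii}^2$.

Let $\bB_\varepsilon=\bL(\bI_r+\varepsilon\mathbf e_i\mathbf e_j^T+\varepsilon\mathbf e_j\mathbf e_i^T)\bL$. Then
\[
\frac{\Phi(m;\bB_\varepsilon)}{\Phi(m;\bB)}=\E_m\left[\big((1+\varepsilon P_{ij})^2-\varepsilon^2P_{ii}P_{jj}\big)^{m/2}\right].
\]
On the other hand, $\Phi$ depends only on eigenvalues. Those of $\bB_\varepsilon$ are obtained by shifting $b_i$ and $b_j$ by $\pm\varepsilon^2b_ib_j/(b_i-b_j)+O(\varepsilon^4)$. Comparing the coefficients of $\varepsilon^2$, and using continuity for $m=0$, we get
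\[
\E_m[(m-1)P_{ij}^2-P_{ii}P_{jj}]=\frac{b_jp_i-b_ip_j}{b_i-b_j}=\frac{b_j(p_i-p_j)}{b_i-b_j}-p_j .
\]
Now sum over $j\ne i$, using $\sum_{j\ne i}P_{ij}^2=P_{ii}-P_{ii}^2$ and $\sum_{j\ne i}P_{jj}=q-P_{ii}$.
\end{proof}

The limit of $\Phi$ will be expressed through a function of two variables. Let $\nu$ be a probability measure with compact support in $(0,\infty)$, and let $t>0$, $0<a<1$. For $\rho>0$ and $0<\sigma\le1$ put
\[
D(b)=\sqrt{(b+\rho)^2-4\sigma\rho b},\qquad
\cL(\rho,\sigma)=t\log\sigma+a\log\rho+\int\log\frac{b+\rho+D(b)}{2\rho}\,\nu(db).
\]
A \emph{saddle point} minimizes $\cL$ in $\rho$ and maximizes it in $\sigma$. We write $d(\nu,\nu')$ for the Wasserstein distance of order one between the images of $\nu$ and $\nu'$ under the logarithm.

\begin{proposition}\label{p4}
\begin{enumerate}
\item[(a)] The saddle points form a non-empty set $[\rho_-,\rho_+]\times\{\sigma_*\}$, which stays in a compact subset of $(0,\infty)\times(0,1]$ locally uniformly in $(t,a)$. The saddle value $H(t,a;\nu)$ is continuous in $(t,a)$, and $|H(t,a;\nu)-H(t,a;\nu')|\le d(\nu,\nu')$.
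\item[(b)] A point with $\sigma<1$ is a saddle point if and only if
\begin{equation}\label{eq:gap}
\int\frac{b}{D(b)}\,\nu(db)=a+t,\qquad\int\frac{\rho}{D(b)}\,\nu(db)=1+t-a,
\end{equation}
and then it is the only one.
\item[(c)] The point $(\rho,1)$ is a saddle point if and only if $\nu((\rho,\infty))=a$ and $\int b|b-\rho|^{-1}\nu(db)\le a+t$.
\item[(d)] If $\nu=\sum_{u=1}^Kw_u\delta_{\beta_u}$ and no subset of the weights sums to $a$, then case (b) occurs and the saddle point is a smooth function of $(t,\beta_1,\ldots,\beta_K)$.
\item[(e)] If $(\rho,\sigma)$ and $(\rho',\sigma')$ are saddle points for $(t,a)$ and $(t',a')$, with values $H$ and $H'$, then
\[
(t'-t)\log\sigma+(a'-a)\log\rho'\le H'-H\le(t'-t)\log\sigma'+(a'-a)\log\rho .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $\sigma<1$ we have $2Db\,\partial_bD=D^2+b^2-\rho^2$ and $2D\sigma\,\partial_\sigma D=D^2-(b+\rho)^2$. Consequently,
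\begin{equation}\label{eq:db}
b\,\partial_b\log(b+\rho+D)=\frac12\Big(1+\frac{b-\rho}D\Big)\in[0,1].
\end{equation}
Since the integrand of $\cL$ depends on $(b,\rho)$ only through $b/\rho$, we also obtain
\[
\rho\,\partial_\rho\cL=a-\frac12\int\Big(1+\frac{b-\rho}D\Big)d\nu,\qquad
\sigma\,\partial_\sigma\cL=t-\frac12\int\Big(\frac{b+\rho}D-1\Big)d\nu .
\]
Here $(b-\rho)/D=y/\sqrt{y^2+4(1-\sigma)}$ with $y=\sqrt{b/\rho}-\sqrt{\rho/b}$. Thus for $\sigma<1$ the second derivative of $\cL$ in $\log\rho$ is positive and that in $\log\sigma$ is negative. Moreover, $\cL$ is continuous up to $\sigma=1$.

The bounds $\max\{|b-\rho|,\sqrt{1-\sigma}\,(b+\rho)\}\le D\le b+\rho$ show that $\cL$ strictly decreases in $\rho$ for small $\rho$, strictly increases in $\rho$ for large $\rho$, and strictly increases in $\sigma$ for small $\sigma$. The thresholds do not depend on the other variable and are locally uniform in $(t,a)$. The minimax theorem on a compact rectangle now gives the structure of the saddle set and the continuity of $H$. The Lipschitz bound follows from \eqref{eq:db}. This proves (a). Equations \eqref{eq:gap} say that both partial derivatives vanish, and so (b) follows from strict convexity.

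By monotone convergence, $\sigma=1$ maximizes $\cL(\rho,\cdot)$ if and only if $\int(b+\rho)|b-\rho|^{-1}d\nu\le1+2t$. In that case $\rho$ is not an atom, and $\cL(\rho,1)=a\log\rho+\int\log\max\{1,b/\rho\}\,d\nu$ has the derivative $a-\nu((\rho,\infty))$ in $\log\rho$. When this derivative vanishes, $\int(b-\rho)|b-\rho|^{-1}d\nu=2a-1$, and the inequality takes the form stated in (c).

Under the assumption of (d), case (c) is impossible. The Hessian of $\cL$ in logarithmic coordinates has a negative determinant, so the implicit function theorem applies. Finally, if $\cL'$ corresponds to $(t',a')$, then $\cL'(\rho',\sigma)\le H'\le\cL'(\rho,\sigma')$ and $\cL(\rho,\sigma')\le H\le\cL(\rho',\sigma)$. Subtraction gives (e).
\end{proof}

We can now evaluate $\Phi$. In the limit, \eqref{eq:loop} becomes a quadratic equation. A similar equation arises in Richardson's treatment of the pairing model of superconductivity \cite{Ri}, where a solution with one pair of complex branch points leads to equations resembling \eqref{eq:gap}. Here the monotonicity contained in \eqref{eq:der} will force the solution to have this form.

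\begin{proposition}\label{p5}
Let $r\to\infty$ and $q/r\to a\in(0,1)$. Assume that the $b_i$ stay in a compact subset of $(0,\infty)$ and that their empirical distribution converges weakly to $\nu$. Then for every $t>0$
\begin{equation}\label{eq:Phi}
\frac2{r^2}\log\Phi(tr;\bB)\longrightarrow\int_0^t\big[H(\tau,a;\nu)-H(\tau,a;\delta_1)\big]\,d\tau .
\end{equation}
If $m/r\to t>0$, then
\begin{equation}\label{eq:conc}
\E_m\Big|\frac2r\log v(\bL\bT)-H(t,a;\nu)+H(t,a;\delta_1)\Big|\longrightarrow0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to finitely many eigenvalues.} By \eqref{eq:der} and symmetry, the left side of \eqref{eq:Phi} is a $t$-Lipschitz function of the empirical distribution with respect to $d$. The right side is $t$-Lipschitz in $\nu$ by Proposition \ref{p4}(a). The measures in Proposition \ref{p4}(d) are dense. We may therefore fix such weights $w_1,\ldots,w_K>0$ and prove \eqref{eq:Phi} for every $\nu_\beta=\sum_uw_u\delta_{\beta_u}$, $\beta\in(0,\infty)^K$, with a convenient choice of $\bB$.

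Let $b_1=x$ and let the remaining eigenvalues be $\beta_u$ with multiplicities $r_u$, where $r_u/r\to w_u$. Denote the left side of \eqref{eq:Phi} by $f_r(\beta,x)$ and the common value of $p_j$ in the $u$th group by $p_{(u)}$. By \eqref{eq:der},
\[
\beta_u\partial_{\beta_u}f_r=t\,\frac{r_u}r\,p_{(u)},\qquad|f_r(\beta,x)-f_r(\beta,1)|\le\frac tr|\log x| .
\]
Also $f_r(\mathbf 1,1)=0$. Hence every subsequence has a further subsequence along which $f_r(\cdot,x)$ converges locally uniformly, for every $x$, to one function $f$. This function is convex and Lipschitz in $\log\beta$, and $f(\mathbf 1)=0$. We have to identify it.

\emph{Step 2: a quadratic equation.} Fix a point $\beta$ with distinct coordinates at which $f$ is differentiable. Almost every point is of this kind, and we label it so that $\beta_1<\ldots<\beta_K$. Gradients of convergent convex functions converge wherever the limit is differentiable. Thus for every $x$
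\[
p_{(u)}\longrightarrow\bar p_u:=\frac{\beta_u\partial_{\beta_u}f(\beta)}{tw_u}\in[0,1],\qquad\sum_uw_u\bar p_u=a,
\]
and the limits do not depend on $x$.

By \eqref{eq:der}, $p_1$ is non-decreasing in $x$ and $\int_0^\infty\Var_m(P_{11})\,dx/x\le2/m$, where $m=tr$. Along a further subsequence, $p_1$ converges pointwise to a non-decreasing function $p:(0,\infty)\to[0,1]$ by Helly's theorem, and $\Var_m(P_{11})\to0$ for almost every $x$. Dividing \eqref{eq:loop} with $i=1$ by $r$, we get for almost every $x$
\[
g(x)p(x)-g_1(x)=(1-p(x))(a+tp(x)),
\]
where
\[
g(x)=\sum_u\frac{w_u\beta_u}{x-\beta_u},\qquad g_1(x)=\sum_u\frac{w_u\beta_u\bar p_u}{x-\beta_u}.
\]
In terms of $y(x)=2tp(x)+a-t+g(x)$ this reads
\begin{equation}\label{eq:Q}
y(x)^2=Q(x):=(a-t+g(x))^2+4t(a+g_1(x)).
\end{equation}
It follows that the one-sided limits of $y$ satisfy $y(x\pm)^2=Q(x)$ at every $x>0$ other than the $\beta_u$. In particular, $Q\ge0$ on $(0,\infty)$. Note also that $Q(\infty)=(a+t)^2$ and $Q(0)=(1+t-a)^2$.

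\emph{Step 3: factorization of $Q$.} On $(\beta_u,\beta_{u+1})$ the function $y$ goes from $+\infty$ to $-\infty$, and it can only jump upwards. At $\eta_u=\sup\{x\in(\beta_u,\beta_{u+1}):y(x)>0\}$ we therefore have $0\le y(\eta_u-)\le y(\eta_u+)\le0$. So $Q(\eta_u)=0$, and this zero is at least double because $Q\ge0$. The numerator of $Q$ has degree $2K$, and we have found $2K-2$ of its zeros. Hence
\[
Q(x)=\Delta(x)F(x)^2,\qquad F(x)=(a+t)\frac{\prod_{u=1}^{K-1}(x-\eta_u)}{\prod_{u=1}^K(x-\beta_u)},
\]
where $\Delta$ is a monic quadratic which is non-negative on $(0,\infty)$ and positive at $0,\beta_1,\ldots,\beta_K$. Write $\Delta(x)=(x+\rho)^2-4\sigma\rho x$ with $\rho>0$ and $\sigma\le1$, and put $D=\sqrt\Delta$.

The residues of $F$ are positive by interlacing. Comparison with the double poles in \eqref{eq:Q} gives
\begin{equation}\label{eq:F}
F(x)=\sum_u\frac{w_u\beta_u}{D(\beta_u)(x-\beta_u)} .
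\end{equation}
The relations $\lim_{x\to\infty}xF(x)=a+t$ and $-\rho F(0)=\sqrt{Q(0)}=1+t-a$ are now exactly \eqref{eq:gap} for $\nu_\beta$. Their sum is $\int(b+\rho)/D\,d\nu_\beta=1+2t$, which excludes $\sigma\le0$. For $\sigma=1$ their difference would give $\nu_\beta((\rho,\infty))=a$, which the choice of the weights excludes. Thus $(\rho,\sigma)$ is the saddle point of Proposition \ref{p4}(d).

By \eqref{eq:F}, $DF=g+Y$, where
\begin{equation}\label{eq:Y}
Y(x)=\sum_u\frac{w_u\beta_u}{D(\beta_u)}\cdot\frac{D(x)-D(\beta_u)}{x-\beta_u}
\end{equation}
is smooth on $\mathbb R$. Subtract $g^2$ from both sides of $(g+Y)^2=Q$ and compare the residues at $\beta_u$. This yields $Y(\beta_u)=a-t+2t\bar p_u$, that is,
\begin{equation}\label{eq:Psi}
\beta_u\partial_{\beta_u}f(\beta)=w_u\Psi_u(t,\beta),\qquad\Psi_u(t,\beta):=\tfrac12\big(t-a+Y(\beta_u)\big).
\end{equation}

\emph{Step 4: integration.} For all $t>0$ and all $\beta$, define $D,F,Y,\Psi_u$ from the saddle point by \eqref{eq:F}--\eqref{eq:Psi}. Then $\Psi_u$ is smooth. For each $t$, Steps 2 and 3 give $0\le\Psi_u(t,\beta)\le t$ for almost every $\beta$, and hence for all $\beta$. In particular, $\Psi_u(0+,\beta)=0$.

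Since $g$ does not depend on $t$,
\[
D\,\partial_tY=D\,\partial_t(DF)=\tfrac12F\,\partial_t(D^2)+D^2\,\partial_tF .
\]
The right side is a rational function of $x$ whose only possible poles are the $\beta_u$, while the left side is smooth there. So it is a polynomial. By \eqref{eq:gap}, the residues of $F$ sum to $a+t$, and $D(0)F(0)=-(1+t-a)$. Therefore this polynomial is $x+O(1)$ at infinity and equals $-\rho$ at zero. Thus $\partial_tY=(x-\rho)/D(x)$, and
\[
w_u\,\partial_t\Psi_u=\frac{w_u}2\Big(1+\frac{\beta_u-\rho}{D(\beta_u)}\Big)=\beta_u\partial_{\beta_u}H(t,a;\nu_\beta).
\]
The last equality follows from \eqref{eq:db} and the stationarity of $\cL$ at the saddle point. These quantities are bounded, so we may integrate over $(0,t)$. By \eqref{eq:Psi}, $f$ and the right side of \eqref{eq:Phi} have the same gradient almost everywhere. Both are Lipschitz in $\log\beta$ and vanish at $\mathbf 1$, so they coincide. This proves \eqref{eq:Phi}.

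\emph{Step 5: concentration.} Denote the two sides of \eqref{eq:Phi} by $\phi_r(t)$ and $\phi(t)$. The convergence is locally uniform by convexity, and $\phi'(t)=H(t,a;\nu)-H(t,a;\delta_1)$. For $\varepsilon,\delta>0$, Markov's inequality gives
\[
\pi_m\Big(\frac2r\log v(\bL\bT)\ge\phi'(t)+\varepsilon\Big)
\le\exp\Big\{\frac{r^2}2\Big[\phi_r\Big(\frac mr+\delta\Big)-\phi_r\Big(\frac mr\Big)-\delta(\phi'(t)+\varepsilon)\Big]\Big\}.
\]
For small $\delta$ the square bracket has a negative limit. The lower tail is treated in the same way. Since $r^{-1}\log v(\bL\bT)$ is uniformly bounded, \eqref{eq:conc} follows.
\end{proof}

\section{Main results}

\subsection{Finite sample results}

The rank of $\bPi_N$ is at most $\min\{n,r\}$, so the following theorem describes all finite exponents.

\begin{theorem}\label{t1}
Let $\bA_1,\bA_2,\ldots$ be independent $\mathcal W_k(n,\bSigma)$ matrices with $\operatorname{rank}(\bSigma)=r\ge1$. For $q\le\min\{n,r\}$ the limit $\gamma_q=\lim_NN^{-1}\log s_q(\bPi_N)$ exists almost surely, and
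\begin{equation}\label{eq:exact}
\gamma_1+\ldots+\gamma_q=\frac12\sum_{j=0}^{q-1}(\ell_{n-j}+\ell_{n+r-q-j})
+\frac{\int v(\bL\bT)^{n-q}\log v(\bL\bT)\,d\bT}{\int v(\bL\bT)^{n-q}\,d\bT}.
\end{equation}
If $\bz$ is independent of the $\bA_j$ and $P(\bSigma\bz=\mathbf 0)=0$, for instance if $\bz\sim\mathcal N_k(\boldsymbol\mu,\kappa\bSigma)$ with $\kappa>0$, then $N^{-1}\log\|\bPi_N\bz\|\to\gamma_1$ almost surely.
\end{theorem}

\begin{proof}
Write $\bA_j=\bR\bL^{1/2}\bW_j\bL^{1/2}\bR^T$ with independent $\bW_j\sim\mathcal W_r(n,\bI_r)$. Then
\[
\bPi_N=\bR\bL^{1/2}\bM_N\bL^{-1/2}\bR^T,\qquad\bM_N=(\bW_N\bL)\cdots(\bW_1\bL).
\]
Let the frame $\bT_j$ span the column space of $\bW_j\bL\bT_{j-1}$, and put $m=n-q$. Apply Proposition \ref{p1} to $\bU_j=\bL\bT_{j-1}(\bT_{j-1}^T\bB\bT_{j-1})^{-1/2}$. It shows that these subspaces form a Markov chain whose transition density from $\bT$ to $\tilde\bT$ is
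\[
C_{n,r,q}\,\frac{|\det(\bT^T\bL\tilde\bT)|^m}{v(\bL\bT)^m}.
\]
The numerator is symmetric in $\bT$ and $\tilde\bT$, so the chain is reversible with respect to $\pi_m$. Take $\bT_0\sim\pi_m$ independent of the $\bW_j$. Then
\[
\log v(\bM_N\bT_0)=\sum_{j=1}^N\xi_j,\qquad\xi_j=\log v(\bW_j\bU_j)+\log v(\bL\bT_{j-1}),
\]
and the $\xi_j$ are identically distributed. In \eqref{eq:rep} we have $\bS+\bG^T\bG\sim\mathcal W_q(n+r-q,\bI_q)$. Hence $\E\xi_1$ is the right side of \eqref{eq:exact}.

Let $\bV$ consist of the first $q$ right singular vectors of $\bM_N$. Then
\[
|\det(\bV^T\bT_0)|\prod_{i\le q}s_i(\bM_N)\le v(\bM_N\bT_0)\le\prod_{i\le q}s_i(\bM_N).
\]
By stationarity, $\pi_m$ is a mixture of the distributions considered in Proposition \ref{p2}, and $\bV$ is independent of $\bT_0$. Taking the conjugation by $\bL^{1/2}$ into account, we get
\begin{equation}\label{eq:finiteN}
\E\Big|\sum_{i\le q}\log s_i(\bPi_N)-\sum_{j=1}^N\xi_j\Big|\le C_0(n+r)+\frac q2\log\frac{\max_i\lambda_i}{\min_i\lambda_i}.
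\end{equation}
By the Furstenberg--Kesten theorem \cite{FK}, applied to the $q$th exterior powers, $N^{-1}\sum_{i\le q}\log s_i(\bPi_N)$ converges almost surely to the limit of its expectations. This proves \eqref{eq:exact}.

Finally, $\bPi_N\bz=\bR\bL^{1/2}\bM_N'\by$ with $\by=\bW_1\bL^{1/2}\bR^T\bz$ and $\bM_N'=(\bW_N\bL)\cdots(\bW_2\bL)$. The line spanned by $\by$ is independent of $\bM_N'$ and has a bounded density by Proposition \ref{p1}. Hence $P(\|\bM_N'\by\|<N^{-2}s_1(\bM_N')\|\by\|)=O(N^{-2})$, and the Borel--Cantelli lemma gives the last statement.
\end{proof}

For the largest exponent, the integral in \eqref{eq:exact} can be replaced by the root of one equation. The error depends neither on the dimension nor on $\bSigma$.

\begin{theorem}\label{t2}
Let $x_*>\max_ib_i$ solve $\sum_{i=1}^rb_i/(x_*-b_i)=n$. There are absolute constants $C$ and $n_0$ such that for all $n\ge n_0$ and all $\bSigma\ne\mathbf 0$
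\[
-C\sqrt{\frac{\log n}n}\le\gamma_1-\log(n\sqrt{x_*})\le\frac1{2n}.
\]
\end{theorem}

\begin{proof}
Let $\mathbf K=(x_*\bI_r-\bB)^{-1}$, so that $\tr(\bB\mathbf K)=n$ and $\bB\mathbf K+\bI_r=x_*\mathbf K$. The second moments of the Wishart distribution give
\[
\E[\bW\bL\mathbf K\bL\bW]=n(n+1)\bB\mathbf K+n\tr(\bB\mathbf K)\bI_r\le n(n+1)x_*\mathbf K .
\]
By iteration, $\E s_1(\bPi_N)^2=O\big((n(n+1)x_*)^N\big)$ as $N\to\infty$. Jensen's inequality yields the upper bound.

For the lower bound, let $X=\sum_ib_ig_i^2$ with independent standard normal $g_i$. In polar coordinates, \eqref{eq:exact} with $q=1$ becomes
\[
2\gamma_1=\ell_n+\frac d{du}\log\E X^u\Big|_{u=(n-1)/2}.
\]
Put $j=\lfloor(n-1)/2\rfloor$ and $\mu=\E X^j/\E X^{j-1}$. Log-convexity of the moments gives $2\gamma_1\ge\ell_n+\log\mu$ and $\E X^{j-l}\ge\mu^{-l}\E X^j$. The $l$th cumulant of $X$ is $2^{l-1}(l-1)!\tr\bB^l$, so the recursion between moments and cumulants reads
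\[
2j\,\E X^j=\sum_{l=1}^j2^l\,j(j-1)\cdots(j-l+1)\,\tr(\bB^l)\,\E X^{j-l}.
\]
Keep only the terms with $l\le h=\lceil\sqrt{n\log n}\,\rceil$, where $h<j$ for large $n$. With $y=\mu/(2(j-h))$ we obtain
\[
\sum_{i=1}^r\sum_{l=1}^h(b_i/y)^l\le2j\le n-1 .
\]
In particular, $y'=n^{2/h}y$ satisfies $(b_i/y')^h\le1/n$ for all $i$. The displayed inequality remains true with $y'$ in place of $y$. Summing the geometric series gives $(1-1/n)\sum_ib_i/(y'-b_i)\le n-1$, and hence $y'\ge x_*$. Thus $\mu\ge2(j-h)n^{-2/h}x_*$, which implies the lower bound.
\end{proof}

\subsection{The limiting spectrum under the double asymptotic regime}

From now on $n\to\infty$ and $r/n\to c\in(0,\infty)$. We assume the following.
\begin{description}
\item[(A1)] The non-zero eigenvalues of $\bSigma$ stay in a fixed compact subset of $(0,\infty)$.
\item[(A2)] The measures $r^{-1}\sum_{i=1}^r\delta_{\lambda_i^2}$ converge weakly to $\nu$.
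\end{description}
For $0<\alpha<\alpha_*=\min\{1,c\}$ let
\[
J_\alpha=\Big\{x>0:\ c\,\nu((x,\infty))=\alpha,\quad c\int\frac b{|x-b|}\,\nu(db)\le1\Big\}.
\]

\begin{theorem}\label{t3}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] For each $\alpha\in(0,\alpha_*)$ exactly one of the following holds, and the first case occurs for almost every $\alpha$.
\begin{enumerate}
\item[(i)] The system \eqref{eq:main} has a solution $\omega$ with $\operatorname{Im}\omega>0$. It is then unique, and we put $\theta_\pm(\alpha)=(1-\alpha)/\operatorname{Re}(\omega^{-1/2})$, with the principal square root.
\item[(ii)] The set $J_\alpha$ is non-empty. It is then an interval $[x_-,x_+]$, possibly a point, and we put $\theta_\pm(\alpha)=(1-\alpha)\sqrt{x_\pm}$.
\end{enumerate}
\item[(b)] The functions $\theta_+$ and $\theta_-$ are the left- and right-continuous versions of one non-increasing function $\theta$. If $q/n\to\alpha\in(0,\alpha_*)$, then
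\[
\theta_-(\alpha)\le\liminf\frac{e^{\gamma_q}}n\le\limsup\frac{e^{\gamma_q}}n\le\theta_+(\alpha).
\]
The empirical distribution of $e^{\gamma_q}/n$, $q\le\min\{n,r\}$, converges weakly to the law of $\theta(U)$, where $U$ is uniform on $(0,\alpha_*)$.
\item[(c)] If $N=N_n\to\infty$ at any rate, then the limit statements in (b) hold in probability with $s_q(\bPi_N)^{1/N}$ in place of $e^{\gamma_q}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t=(1-\alpha)/c$ and $a=\alpha/c$. Write $\omega=\rho e^{i\varphi}$ with $0<\varphi<\pi$, and let $\sigma=\cos^2(\varphi/2)$. Then $|\omega-b|=D(b)$ and $\operatorname{Re}(\omega^{-1/2})=\sqrt{\sigma/\rho}$, and \eqref{eq:main} coincides with \eqref{eq:gap}. The alternative in (a) follows from Proposition \ref{p4}(a)--(c). In both cases
\begin{equation}\label{eq:theta}
\theta_\pm(\alpha)=(1-\alpha)\sqrt{\rho_\pm/\sigma_*}.
\end{equation}

If $\int|x-b|^{-1}\nu(db)<\infty$, then $\nu([x-\varepsilon,x+\varepsilon])=o(\varepsilon)$. By the differentiation theorem for measures, such points $x$ form a $\nu$-null set. For all but countably many $a$, the only possible solution of $\nu((x,\infty))=a$ is the $(1-a)$-quantile of $\nu$. The quantile function maps Lebesgue measure to $\nu$, so case (ii) occurs only on a null set. This proves (a).

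Let $q/n\to\alpha$, so that $q/r\to a$ and $(n-q)/r\to t$. By \eqref{eq:exact} and \eqref{eq:conc},
\begin{equation}\label{eq:sum}
\frac1n\sum_{j\le q}(\gamma_j-\log n)\longrightarrow\Gamma(\alpha),
\end{equation}
where
\[
2\Gamma(\alpha)=\int_{1-\alpha}^1\log u\,du+\int_{1+c-2\alpha}^{1+c-\alpha}\log u\,du+h_\nu(\alpha)-h_{\delta_1}(\alpha)
\]
and $h_\nu(\alpha)=cH((1-\alpha)/c,\alpha/c;\nu)$.

We compute the one-sided derivatives of $h_\nu$. Let $(\rho',\sigma')$ be a saddle point for $\alpha'>\alpha$. Proposition \ref{p4}(e) gives
\[
\log\frac{\rho'}{\sigma_*}\le\frac{h_\nu(\alpha')-h_\nu(\alpha)}{\alpha'-\alpha}\le\log\frac{\rho_-}{\sigma'} .
\]
As $\alpha'\to\alpha$, the points $(\rho',\sigma')$ stay in a compact set, and their limit points are saddle points for $\alpha$. Thus $\sigma'\to\sigma_*$ and $\liminf\rho'\ge\rho_-$, and the right derivative of $h_\nu$ equals $\log(\rho_-/\sigma_*)$. In the same way, the left derivative equals $\log(\rho_+/\sigma_*)$.

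For $\nu=\delta_1$, equations \eqref{eq:gap} give $D(1)=c$, $\rho=1+c-2\alpha$ and $\sigma=(1-\alpha)(1+c-\alpha)/\rho$. Therefore
\[
h_{\delta_1}'(\alpha)=\log\frac{(1+c-2\alpha)^2}{(1-\alpha)(1+c-\alpha)} .
\]
The sum of the two integrals in $2\Gamma$ has the derivative $\log[(1-\alpha)(1+c-2\alpha)^2/(1+c-\alpha)]$, which exceeds $h_{\delta_1}'(\alpha)$ by $2\log(1-\alpha)$. By \eqref{eq:theta}, the left and right derivatives of $\Gamma$ are $\log\theta_+$ and $\log\theta_-$.

Since $\gamma_j$ is non-increasing in $j$, the function $\Gamma$ is concave. This gives the first claim of (b). For small $\varepsilon>0$ and large $n$, the number $\gamma_q-\log n$ lies between the averages of $\gamma_j-\log n$ over $j/n\in[\alpha+\varepsilon,\alpha+2\varepsilon]$ and over $j/n\in[\alpha-2\varepsilon,\alpha-\varepsilon]$. By \eqref{eq:sum}, these averages tend to the corresponding difference quotients of $\Gamma$. Letting $\varepsilon\to0$ proves the bounds in (b). The convergence of the empirical distribution follows by dominated convergence, because $\theta_+=\theta_-$ almost everywhere.

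For (c), consider the variables $\xi_j$ from the proof of Theorem \ref{t1}. By \eqref{eq:rep} and the $\chi^2$ factorization of Wishart determinants, $\Var(\log v(\bW_1\bU_1))=O(n)$. Together with \eqref{eq:conc}, this gives $\E|\xi_1-\E\xi_1|=o(n)$. Since the $\xi_j$ are identically distributed, \eqref{eq:finiteN} and (A1) imply
\[
\frac1n\E\Big|\sum_{j\le q}\Big(\frac1N\log s_j(\bPi_N)-\gamma_j\Big)\Big|\le\frac1n\E|\xi_1-\E\xi_1|+O\Big(\frac1N\Big)\longrightarrow0 .
\]
So \eqref{eq:sum} holds in probability with $N^{-1}\log s_j(\bPi_N)$ in place of $\gamma_j$. These numbers are also non-increasing in $j$, and the argument for (b) applies again.
\end{proof}

For free products, the limiting exponents are a continuous function of $\alpha$, since they are given by an $S$-transform \cite{Ka08,Tu}. For Wishart products the spectrum can split.

\begin{corollary}\label{c1}
The support of the law of $\theta(U)$ is disconnected if and only if there is a point $x\notin\operatorname{supp}\nu$ with
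\[
0<\nu((x,\infty))<1\qquad\text{and}\qquad c\int\frac b{|x-b|}\,\nu(db)<1 .
\]
The corresponding gap is $\big((1-\alpha)\sqrt{x_-},(1-\alpha)\sqrt{x_+}\big)$, where $\alpha=c\,\nu((x,\infty))$ and $J_\alpha=[x_-,x_+]$.
\end{corollary}

\begin{proof}
Gaps correspond to jumps of $\theta$, that is, to intervals $J_\alpha$ of positive length. The interior of such an interval carries no mass of $\nu$. The function $c\int b|x-b|^{-1}d\nu$ is strictly convex and at most one there, so it is less than one. Conversely, let $x$ be as in the statement and put $\alpha=c\,\nu((x,\infty))$. Then $0<\alpha<c$, and $\alpha<1$ because $b/|x-b|>1$ for $b>x$. By continuity, $J_\alpha$ contains a neighbourhood of $x$.
\end{proof}

\section{Illustration}

All numbers in this section come from the formulas above, and no simulation is involved.

\emph{Equal eigenvalues.} For $\nu=\delta_1$, Theorem \ref{t3} gives
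\[
\theta(\alpha)=(1+c-2\alpha)\sqrt{\frac{1-\alpha}{1+c-\alpha}} .
\]
As $c\to\infty$ we have $\theta(\alpha)/\sqrt c\to\sqrt{1-\alpha}$, which is the triangle law of \cite{Ne}.

\emph{The effect of common eigenvectors.} Suppose that each $\bA_j$ is conjugated by an independent Haar rotation of the range of $\bSigma$. This does not change the eigenvalues of the factors. By Jensen's inequality, the largest exponent $\tilde\gamma_1$ of the rotated product satisfies $e^{2\tilde\gamma_1}\le r^{-1}\E\tr\bA^2$. In Theorem \ref{t2}, convexity gives $x_*\ge(1+r/n)\,r^{-1}\sum_ib_i$. Hence
\[
\limsup\frac{e^{2\tilde\gamma_1}}{n^2}\le\int b\,d\nu+c\Big(\int\sqrt b\,d\nu\Big)^2,\qquad
\liminf\frac{e^{2\gamma_1}}{n^2}\ge(1+c)\int b\,d\nu .
\]
Unless $\nu$ is a point mass, the invariant model therefore underestimates the growth of $\bPi_N\bz$.

\emph{Two groups of eigenvalues.} Let a fraction $w\in(0,1)$ of the non-zero eigenvalues equal $\lambda$ and the rest equal $\lambda'<\lambda$. Minimizing the integral in Corollary \ref{c1}, we find that the Lyapunov spectrum splits if and only if
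\[
c<\frac{\lambda^2-\lambda'^2}{(\sqrt w\,\lambda+\sqrt{1-w}\,\lambda')^2}.
\]
For $w=1/2$, $\lambda=2$ and $\lambda'=1$ the threshold is $2/3$. By the criterion of Silverstein and Choi \cite{SC}, the non-zero spectrum of a single factor splits only for $c<2/(1+4^{1/3})^3\approx0.115$.

\emph{A small sample.} With the same population spectrum, take $r=2$, $n=3$ and $q=1$. Then $v(\bL\bT)=\frac32|1+\frac13e^{i\varphi}|$ with $\varphi$ uniform, and the last term of \eqref{eq:exact} equals $\log(3/2)+1/10\approx0.505$. For $(t,a)=(1,1/2)$ the saddle points for $\nu$ and $\delta_1$ are $(2,1)$ and $(1,8/9)$. The approximation \eqref{eq:conc} of the same term is thus $\log(27/16)\approx0.523$.

\section{Summary}

Repeated multiplication by independent Wishart matrices can be analysed exactly for an arbitrary covariance matrix, whether or not the factors are singular. The partial sums of the Lyapunov exponents are given by \eqref{eq:exact}, and the growth rate of $\bPi_N\bz$ is approximated by the root of one equation, uniformly in $\bSigma$. Under the double asymptotic regime, the limiting spectrum is determined by the system \eqref{eq:main}. The same limit holds for the singular values of the product however slowly the number of factors grows, and its gaps can be read off from the population spectrum.

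\end{document}
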